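# The Minimax Rate for Detecting Piecewise-Constant Activations on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-valued signal on a known graph is observed in Gaussian noise. We test whether it is zero, against the alternative that it has norm at least $\mu$ and changes value across edges of total weight at most $\rho$. Existing guarantees depend on effective resistances. They lose logarithmic factors on homogeneous graphs and can lose polynomial factors on others. We determine the critical signal-to-noise ratio up to a universal constant, for every connected weighted graph, every $\rho$ and every error probability at most $1/4$. It is given by an explicit formula in the number of disjoint vertex sets with small boundary and the number of scales at which such sets occur. A wavelet test built on ranked spanning trees attains this rate in almost-linear time. We also characterize the rates that are attainable when $\rho$ is unknown.

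## 1 Introduction

Congestion, infection and other disturbances in a network tend to affect well-connected regions, possibly with a different sign and intensity in each. Sharpnack, Krishnamurthy and Singh (2013a) modeled such activity as a signal with few discontinuities across edges, and detected it with wavelets on a uniform spanning tree. Their upper and lower bounds are close only for certain graphs and cut sizes. This paper closes the gap for all graphs and cut sizes, with a test whose running time is almost linear in the size of the graph.

### 1.1 Contributions

We define a graph quantity $\Gamma(\rho,\delta)$ and show that no test has risk below $\delta$ when $\mu^2/\sigma^2\le\Gamma/7$ (Section 2). We then build a Haar basis from a spanning tree with ranked edges, together with a statistic that pools the energy of its coefficients (Section 3). Our main result, Theorem 9, is that a suitable random ranked tree, supplemented by a small scan, gives risk below $\delta$ when $\mu^2/\sigma^2\ge C\Gamma$, for a universal constant $C$. We also show that a Bonferroni combination of these tests is optimal, up to constants, when $\rho$ is unknown (Section 4). Finally, we show that the result improves the effective resistance bound on every graph, and we evaluate the rate for standard graph models (Section 5).

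### 1.2 Problem Setup

Let $G=(V,E)$ be connected, with $n\ge2$ vertices, $m$ edges and edge weights $c_e>0$. The setting of Sharpnack et al. (2013a) is $c_e\equiv1$. Write
$$\operatorname{cut}(x)=\sum_{vw\in E:\ x_v\ne x_w}c_{vw},\qquad \mathcal X(\rho,\mu)=\{x\in\mathbb R^V:\operatorname{cut}(x)\le\rho,\ \|x\|\ge\mu\},$$
where $\rho>0$. We observe $y\sim N(x,\sigma^2I)$ with $\sigma$ known, and test
$$H_0:x=0\qquad\text{against}\qquad H_1:x\in\mathcal X(\rho,\mu).$$
The risk of a test $T\in\{0,1\}$ is $R(T)=\mathbb E_0T+\sup_{x\in\mathcal X}\mathbb E_x[1-T]$. The expectations include any randomness used by the test. In proofs we take $\sigma=1$.

For $S\subseteq V$ let $f(S)=\operatorname{cut}(\mathbf 1_S)$. Call $S$ *feasible* if it is nonempty and $f(S)\le\rho$. The set $V$ is feasible, as is every level set of a signal with $\operatorname{cut}(x)\le\rho$. The rate depends on two counts:

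- $M(t)$ is the largest number of pairwise disjoint nonempty sets $S$ with $f(S)\le t$.
- $L(\rho)$ is the number of integers $j$ for which some feasible set has size in $[2^j,2^{j+1})$.

Call an integer $s$ *admissible* if $1\le s\le M(\rho/s)$. The value $s=1$ is always admissible. For $0<\delta\le1/4$, put $\ell=\log(1/\delta)$ and
$$\Psi=\ell+\max_{s\text{ admissible}}\ s\log\Big(1+\frac{\sqrt{\ell\,M(\rho/s)}}{s}\Big),\qquad \Gamma(\rho,\delta)=\Psi+\log L(\rho).\tag{1}$$

For unweighted graphs, $r_e$ is the effective resistance of $e$, and $r_{\max}$ is the largest total resistance of the edges cut by a signal with $\operatorname{cut}(x)\le\rho$. The average and maximum degrees are $\bar d$ and $d_{\max}$.

### 1.3 Related Work

Sharpnack et al. (2013a) prove that $\mu^2/\sigma^2=\omega(r_{\max}\log d\,\log^2n)$ suffices, where $d$ bounds the degree of their tree. They also prove that detection fails when $\mu^2/\sigma^2=o(\min\{\rho/d_{\max},\sqrt n\})$. For the subclass of scaled indicators of one set, Sharpnack et al. (2013b) obtain a sufficient condition of order $r_{\max}\log n+\log^2n$, and state the lower bound with an additional logarithmic factor in the sparse regime. Indicator alternatives are also studied by Addario-Berry et al. (2010) and Arias-Castro et al. (2011). Fan and Guan (2018) find minimax estimation rates over resistance-weighted classes and give a test that succeeds at order $\rho\log m$. None of these works determines the testing rate over $\mathcal X(\rho,\mu)$ on a general graph.

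The terms of (1) are familiar in special cases. The rate $s\log(1+\sqrt M/s)$ for $s$-sparse vectors in $\mathbb R^M$, and the random-sign prior that we use for it, appear in Baraud (2002) and Collier et al. (2017). The iterated logarithm for a single change point appears in Gao et al. (2020) and Verzelen et al. (2023). Mixing priors over scales to bound the cost of adaptation follows Spokoiny (1996).

Our construction borrows several tools. Depth-first linearization of a tree was used by Herbster et al. (2008) and Padilla et al. (2018). Bisecting unevenly spaced points is the idea behind the codes of Gilbert and Moore (1959). Pruning trees of wavelet coefficients is standard in estimation (Donoho, 1997; Baraniuk et al., 2010). We adapt tree packing by sampling and multiplicative weights (Plotkin et al., 1995; Karger, 2000), which Thorup (2008) applied to $k$-way cuts. Hitting all minimal sets of small boundary comes from source location (Arata et al., 2002). To our knowledge, the formula (1), the decomposition in Lemma 4 and the ranked packing in Lemma 8 are new.

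## 2 Universal Lower Bound

Each of the three terms of $\Gamma$ corresponds to a prior. The first is a single signal. The second spreads the cut budget over a few of many disjoint sets. The third spends it on one set of unknown size.

**Theorem 1.** *If $\mu^2/\sigma^2\le\Gamma(\rho,\delta)/7$, then every test has $R(T)\ge\delta$.*

*Proof.* Given a prior on the alternative, let $\Lambda$ be the likelihood ratio of the mixture. Then $\chi:=\mathbb E_0\Lambda^2=\mathbb Ee^{\langle x,x'\rangle}$, where $x,x'$ are independent draws from the prior. A test with risk $R\le1$ satisfies $(1-R)^2\le(\mathbb E_0\Lambda T)^2\le\chi R$. Hence
$$R\ge\frac1{2+\chi}.\tag{2}$$
Since $\delta\le1/4$, the bound $\chi\le\delta^{-1/2}$ implies $R\ge\delta$. We give three priors that satisfy this bound and have cut at most $\rho$.

First, a constant signal of squared norm $A_1=\ell/2$ has $\chi=\delta^{-1/2}$.

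Second, let $s$ attain the maximum in (1). Put $M=M(\rho/s)$ and $a=\log(1+\sqrt{\ell M}/s)$, and fix $M$ disjoint nonempty sets with $f\le\rho/s$. Choose $s$ of them uniformly, and sum the vectors $\pm\sqrt{a/|S|}\,\mathbf 1_S$ with independent fair signs. This signal has squared norm $A_2=sa=\Psi-\ell$. Let $O$ be the hypergeometric number of sets shared by two draws. By Hoeffding (1963, Theorem 4), replacing $O$ by a $\mathrm{Bin}(s,s/M)$ variable can only increase the mean of a convex function. Therefore
$$\chi=\mathbb E(\cosh a)^O\le\exp\Big(\frac{s^2}M(\cosh a-1)\Big)\le\exp\Big(\frac{s^2}{2M}(e^a-1)^2\Big)=\delta^{-1/2}.$$

Third, pick a feasible set $S_j$ at each of the $L=L(\rho)$ scales, and let $v_j=\mathbf 1_{S_j}/\sqrt{|S_j|}$. For $i<j$ we have $0\le\langle v_i,v_j\rangle\le2^{(1+i-j)/2}$, so every row of the Gram matrix sums to at most $8$. Put $A_3=\log(1+L/8)$ and draw $\sqrt{A_3}\,v_j$ with $j$ uniform. By convexity,
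$$\chi\le1+(e^{A_3}-1)L^{-2}\sum_{i,j}\langle v_i,v_j\rangle\le2\le\delta^{-1/2}.$$

Finally, $\log L\le A_3+\log8\le A_3+3A_1$, so $\Gamma\le5A_1+A_2+A_3$. One of the three priors thus has squared norm at least $\Gamma/7$ and is supported on $\mathcal X(\rho,\mu)$. ∎

## 3 Ranked Spanning Tree Wavelets

Fix an integer $B\ge1$ and a partition of $V$ into $K$ *blocks*. Both will be chosen in Section 4. Let $\Pi$ be the orthogonal projection that averages a vector over each block. A *ranked tree* $\mathcal T$ is a tree on the blocks whose edges are numbered $1,\dots,K-1$.

We construct a basis in which discontinuities at the first $B$ edges are absorbed by $O(B)$ coarse elements, while one at a later edge of rank $i$ activates $O(g(i))$ wavelets. Here
$$g(i)=\begin{cases}0,&i\le B,\\ \lceil2\log_2(i/B)\rceil,&i>B,\end{cases}\qquad\quad \operatorname{cost}(x)=\sum_{e\in\mathcal T\text{ cut by }\Pi x}g(\operatorname{rank}e).$$
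The construction, *RankedWavelets*, has four steps.

1. List the blocks in depth-first preorder. Give the *gap* between two consecutive blocks the smallest rank on the tree path that joins them.
2. Place the blocks as points on the real line in this order, so that a gap of rank $i$ has length $i^{-2}$.
3. A *cell* is an interval $I=[jB^{-2},(j+1)B^{-2})$, $j\in\mathbb Z$, that contains a block. For each cell, include the unit vector $b_I$ proportional to the indicator of its vertices.
4. Bisect each cell recursively into half-open intervals until each holds at most one block. Whenever the two halves hold nonempty vertex sets $C_1,C_2$, include the *wavelet*, the unit vector proportional to $\mathbf 1_{C_1}/|C_1|-\mathbf 1_{C_2}/|C_2|$.

Under inclusion of supports, the wavelets of a cell form a rooted tree with at most two children per node. Call a set of wavelets *rooted* if it contains all ancestors of its members. The empty set is rooted.

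**Lemma 2.** *These vectors form an orthonormal basis of the range of $\Pi$, and the number of cells is $D\le8B$. For every $x$, some rooted set $U$ with $|U|\le2\operatorname{cost}(x)$ contains all wavelets that are not orthogonal to $x$.*

We use the rooted structure to add up the energy of many coefficients. Define
$$F(z)=\sum_{\text{cells }I}\big(\langle b_I,z\rangle^2+W_I(z)\big),\qquad W_I(z)=\max_U\sum_{b\in U}\big(\langle b,z\rangle^2-7\big),$$
where $U$ ranges over the rooted sets of wavelets of $I$. The maximum is the value at the root of the recursion
$$W_b=\Big(\langle b,z\rangle^2-7+\sum_{b'\text{ child of }b}W_{b'}\Big)_+,\tag{3}$$
or zero if $I$ has no wavelets. Thus $F$ can be evaluated in $O(n)$ time. We center it by subtracting its value on simulated noise.

**Theorem 3.** *Let $u\ge1$ and draw $\xi'\sim N(0,I)$ independently of $y$. Reject if*
$$F(y/\sigma)-F(\xi')>12\sqrt{Du}+8u.$$
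*Under $H_0$ the rejection probability is at most $e^{-u}$. It is at least $1-3e^{-u}$ whenever*
$$\|\Pi x\|^2/\sigma^2\ge140\big(\operatorname{cost}(x)+\sqrt{Bu}+u\big).$$

Both proofs are in Appendix A.

## 4 Packed Spanning Tree Basis

To apply Theorem 3 we need a small number of blocks, a way to detect signals that $\Pi$ nearly annihilates, and a ranked tree of low cost. The proofs of Lemmas 4, 5, 6 and 8 are in Appendix B.

### 4.1 Cuts and Blocks

We use the standard inequalities
$$f(S\cap S')+f(S\cup S')\le f(S)+f(S'),\qquad f(S\setminus S')+f(S'\setminus S)\le f(S)+f(S').\tag{4}$$
If two distinct inclusion-minimal feasible sets intersected, the second inequality would make one of their differences a smaller feasible set. The minimal feasible sets are therefore disjoint, and there are exactly $M(\rho)$ of them. Choose one vertex, a *terminal*, in each. Every feasible set contains a terminal.

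Every graph has a *Gomory–Hu tree* (Gomory and Hu, 1961). This is a tree on $V$ in which deleting any edge $vw$ leaves two *sides* that form a minimum $v$–$w$ cut of $G$. The weight of that cut is the *value* of the edge. The procedure *FindBlocks* is as follows.

1. Contract all edges of value greater than $\rho$ in a Gomory–Hu tree. Call the resulting nodes *atoms*.
2. Mark each atom that contains a terminal or has degree at least three. Each marked atom is a block.
3. The unmarked atoms form paths. On a maximal such path $a_1,\dots,a_p$, let $\omega_i$ be the weight in $G$ between $a_1\cup\dots\cup a_i$ and $a_{i+1}\cup\dots\cup a_p$. Break the path at every $i$ with $\omega_i\le\rho/4$. Each resulting piece is a block.
4. Order the vertices of each block along its path, and arbitrarily within atoms.

**Lemma 4.** *There are $K\le8M(\rho)$ blocks. If $\operatorname{cut}(x)\le\rho$, then $x$ is nonconstant on at most three blocks, and changes value exactly once along each of them. Moreover, $\operatorname{cut}(\Pi x)\le7\rho$.*

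Any energy lost by $\Pi$ therefore lies on at most six initial or final stretches of blocks. A *segment* is the set of the first $2^j$ or the last $2^j$ vertices of a block with at least $2^j$ vertices, for some integer $j\ge0$. Let $V_j$ be the set of vertices that are among the first or last $24\cdot2^j$ of their block.

We retain a family $\mathcal S$ of segments. If $K\ge\log_2n$, retain all of them. Otherwise, retain a segment $X$ of size $2^j$ exactly when some feasible $S$ satisfies $X\subseteq S\subseteq V_j$. One minimum cut computation decides this condition.

**Lemma 5.** *We have $|\mathcal S|\le14K^2L(\rho)$. If $\operatorname{cut}(x)\le\rho$ and $\|\Pi x\|^2<\|x\|^2/2$, then some $X\in\mathcal S$ satisfies $\langle x,\mathbf 1_X\rangle^2/|X|\ge\|x\|^2/24$.*

### 4.2 Packing Ranked Trees

Let $H$ be the graph obtained from $G$ by contracting each block, keeping parallel edges and deleting loops. Set
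$$B=\lceil32\Psi^2/\ell\rceil,\qquad\tau=\frac{\rho}{16\Psi}.$$
A cheap partition into many parts would supply many disjoint sets with small boundary. The definition of $\Psi$ limits this possibility.

**Lemma 6.** *For any partition of the vertices of $H$ into $k>B$ parts, the edges between parts have total weight at least $\tau k\log(16k/B)$.*

We convert this into a distribution on ranked trees. To keep the number of trees small, we first sample the edges.

**Lemma 7** (Karger, 1999). *There is a universal constant $C_0$ with the following property. Let a random multigraph on $K\ge2$ vertices include each of its possible edges independently, with arbitrary probabilities. If every cut has expected size at least $C_0\log K$, then with probability at least $9/10$ every cut has at least half its expected size.*

If $K\le B$, the procedure *DrawTree* returns any ranked spanning tree of $H$. Otherwise it sets $q=\lceil C_0\log K\rceil$, $\bar g=g(K)$ and $J=\lceil q\bar g\log(2m)\rceil$, and proceeds as follows.

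1. Independently for each edge, round $qc_e/\tau$ up or down to an integer $N_e$ with mean $qc_e/\tau$. Set the *load* $h_e=0$.
2. Repeat the following $J$ times. Give edge $e$ the price $p_e=N_e^{-1}\exp(h_e/(\bar gN_e))$, with $p_e=\infty$ if $N_e=0$. Find a minimum spanning tree by Kruskal's algorithm, and rank its edges from most to least expensive. Add $g(\operatorname{rank}e)$ to $h_e$ for each tree edge.
3. Return one of the $J$ ranked trees uniformly at random.

**Lemma 8.** *For every fixed $x$ with $\operatorname{cut}(x)\le\rho$, the returned tree satisfies $\operatorname{cost}(x)\le4000\Psi$ with probability at least $1/2$.*

### 4.3 Packed Wavelet Detector

Run *DrawTree* independently $\nu=\lceil\log_2(4/\delta)\rceil$ times. On each tree, apply the test of Theorem 3 with $u=\log(8\nu/\delta)$. The *packed wavelet detector* rejects if any of these tests rejects, or if
$$\frac{|\langle y,\mathbf 1_X\rangle|}{\sigma\sqrt{|X|}}>\sqrt{2\log(8|\mathcal S|/\delta)}\quad\text{for some }X\in\mathcal S.\tag{5}$$
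In running times, a real-number operation or a random draw has unit cost.

**Theorem 9.** *There is a universal constant $C$ such that, for every connected weighted graph, every $\rho>0$ and every $\delta\le1/4$, the packed wavelet detector has $R(T)<\delta$ whenever*
$$\mu^2/\sigma^2\ge C\,\Gamma(\rho,\delta).$$
*The critical value of $\mu^2/\sigma^2$ for risk $\delta$ therefore lies between $\Gamma/7$ and $C\Gamma$.*

*For polynomially bounded integer weights, the detector can be built in time $m^{1+o(1)}\log(1/\delta)$ and then applied in time $O(n\log(1/\delta))$. With probability at least $1-\delta$, the construction also yields $\Gamma$ up to a universal factor.*

*Proof.* Put $\widehat\Gamma=\Psi+\log(1+|\mathcal S|)$. Taking $s=1$ in (1) shows that $\log M(\rho)\le2\Psi$, so Lemmas 4 and 5 give $\widehat\Gamma=O(\Gamma)$. We show that $\mu^2\ge C'\widehat\Gamma$ suffices for a universal $C'$.

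Under $H_0$, the probability that some wavelet test rejects is at most $\nu e^{-u}=\delta/8$. Since $\mathbb P(|N(0,1)|>t)\le e^{-t^2/2}$, the scan (5) also rejects with probability at most $\delta/8$.

Fix $x\in\mathcal X(\rho,\mu)$, and suppose first that $\|\Pi x\|^2\ge\|x\|^2/2$. By Lemma 8, except with probability $2^{-\nu}\le\delta/4$, some tree has $\operatorname{cost}(x)\le4000\Psi$. We have $u=O(\ell)$ and $\sqrt{Bu}=O(\Psi)$. For large $C'$, Theorem 3 applies to the first such tree, whose test then fails with probability at most $3e^{-u}\le\delta/8$.

If instead $\|\Pi x\|^2<\|x\|^2/2$, Lemma 5 gives a segment whose normalized sum has mean at least $\mu/\sqrt{24}$ in absolute value. For large $C'$ this exceeds the threshold in (5) by $\sqrt{2\log(4/\delta)}$, so the scan fails with probability at most $\delta/4$. The two errors therefore sum to at most $5\delta/8$.

It remains to implement the construction. A nonempty set $S\subsetneq V$ is *extreme* if every nonempty proper subset of $S$ has strictly larger $f$. The extreme sets form a laminar family. Cen et al. (2022, Theorem 1.4) compute its inclusion tree, with high probability, in $\widetilde O(m)$ time, and its cut values take $O(m)$ further time. Taking the majority output of $O(\ell)$ runs reduces the failure probability to $\delta/8$. This adds at most $\delta/4$ to the risk, which remains below $\delta$.

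For any $t$, a minimal nonempty set with $f\le t$ is either $V$ or extreme. A node $S$ of the inclusion tree, rooted at $V$, is such a minimal set exactly when $f(S)\le t$ and all its children have $f>t$. This gives the terminals and, after sorting, the function $M$ and the value $\Psi$.

A Gomory–Hu tree, and hence also a minimum cut between two vertices, can be computed deterministically in $m^{1+o(1)}$ time (Abboud et al., 2025, Theorem 1.1). Prefix sums give the $\omega_i$. The family $\mathcal S$ needs minimum cuts only when $K<\log_2n$, and then there are $O(\log^2n)$ segments. Each call to *DrawTree* computes $O(\log^3n)$ minimum spanning trees. Each basis needs $O(\log n)$ levels of bisection, because all gaps have length at least $K^{-2}$. Given $y$, each statistic takes $O(n)$ time using prefix sums and (3).

Finally, the risk is below $\delta$ at $\mu^2=C'\widehat\Gamma$, so Theorem 1 forces $C'\widehat\Gamma>\Gamma/7$. Thus the computed quantity $\widehat\Gamma$ is $\Theta(\Gamma)$. ∎

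Write $\Gamma_0=\Gamma(\rho,1/4)$, and note that $\Gamma(\rho,\delta)\le\ell\,\Gamma_0$. Along any sequence of graphs, the hypotheses are asymptotically distinguished if $\mu/\sigma=\omega(\sqrt{\Gamma_0})$, and are asymptotically indistinguishable if $\mu/\sigma\le\sqrt{\Gamma_0/7}$.

### 4.4 Unknown Cut Size

When $\rho$ is unknown, one can run the detector at several cut sizes and divide the error probability among them. No other method does better, up to constants. The proof is in Appendix B.

**Theorem 10.** *Let $(\rho_k,\delta_k)$ be a finite sequence with $\delta_k\le1/4$, such that $\Gamma_k=\Gamma(\rho_k,\delta_k)$ satisfies $\Gamma_{k+1}\ge2\Gamma_k$. Put $\Delta=\sum_k\delta_k$, and consider the alternative $\bigcup_k\mathcal X(\rho_k,\sigma\sqrt{A\Gamma_k})$.*

1. *If $A\ge C$, the test that rejects when any of the corresponding detectors rejects has risk at most $\Delta$.*
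2. *If $A\le1/21$, every test has risk at least $\min\{1,\Delta\}/18$.*

This covers any target $\mu(\rho)$ on a finite set of cut sizes. Group the sizes according to $2^k\le\mu(\rho)^2/\sigma^2<2^{k+1}$, let $\rho_k$ be the largest in each nonempty group, and solve $\Gamma(\rho_k,\delta_k)=2^k$. Up to constant factors in $\mu$ and in the risk, $\sum_k\delta_k$ decides whether the target is attainable. If some equation has no solution, then $2^k<\Gamma(\rho_k,1/4)$, and Theorem 1 gives risk at least $1/4$ at a constant multiple of the target.

## 5 Specific Graph Models

In this section $G$ is unweighted. Let $\psi(s)=s\log(1+\sqrt{\ell n}/s)$. The following bounds are proved in Appendix C.

**Corollary 11.** *Every graph satisfies $\Gamma=O(\ell+\psi(1+r_{\max}))$. If $\rho\ge2\bar d$, then also $\Gamma=\Omega(\ell+\psi(\rho/\bar d))$.*

If the alternative contains a nonconstant signal, then $r_{\max}\ge1$. On every such graph, the condition $\mu^2/\sigma^2=\omega(r_{\max}\log d\,\log^2n)$ of Sharpnack et al. (2013a) can therefore be replaced by
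$$\mu^2/\sigma^2=\omega\big(r_{\max}\log(1+\sqrt n/r_{\max})\big).$$
Since $r_{\max}\le\rho\max_er_e$, the two bounds of Corollary 11 meet when the resistances are uniformly small.

**Corollary 12.** *If $\max_er_e=O(1/\bar d)$ and $\rho\ge2\bar d$, then the critical value of $\mu^2/\sigma^2$ is*
$$\Theta\Big(\ell+\frac\rho{\bar d}\log\Big(1+\frac{\bar d\sqrt{\ell n}}\rho\Big)\Big).\tag{6}$$

### 5.1 Edge Transitive Graphs

By Foster's theorem the edge resistances sum to $n-1$. In an edge transitive graph they are equal, so $r_e=(n-1)/m<2/\bar d$, and (6) holds with universal constants. For fixed $\delta$, the rate grows until $\rho/\bar d$ reaches order $\sqrt n$ and is $\Theta(\sqrt n)$ thereafter. Because $r_e\le1$, formula (6) also holds for all graphs of bounded average degree, including trees and planar graphs.

### 5.2 kNN Graphs and $\epsilon$-Graphs

Consider points sampled from a bounded density on $\mathbb R^p$, under the regularity and scaling conditions of Sharpnack et al. (2013a, Section 5). The estimates of von Luxburg et al. (2014) used there give, with probability tending to one, $\max_er_e=O(1/k)$ for the symmetric $k$-nearest neighbor graph and $\max_er_e=O(1/(n\epsilon^p))$ for the $\epsilon$-graph. The average degrees are $\Theta(k)$ and $\Theta(n\epsilon^p)$, respectively. Hence (6) is the minimax rate in both models.

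### 5.3 Paths and Tadpole Graphs

On a path with $\rho=1$, we have $M(1)=2$ and $L(1)=1+\lfloor\log_2n\rfloor$. Thus $\Gamma_0=\Theta(\log\log n)$, the known rate for one change point. At $\rho=2$ the rate is $\Theta(\log n)$. This shows that the term $\log L$ is needed, and that an analysis which loses a constant factor in $\rho$ cannot give the rate on all graphs.

Effective resistance can also miss the rate by a polynomial factor. Attach a path of $p=\lfloor\sqrt n\rfloor$ vertices to a clique on $n-p$ vertices, a variant of an example of Fan and Guan (2018), and let $\rho=p$. For large $n$ no feasible set splits the clique, so $p\le M(t)\le p+1$ for $2\le t\le\rho$. Taking $s=\lfloor\sqrt p\rfloor$ for the lower bound and using $\log(1+z)\le z$ for the upper bound gives $\Gamma_0=\Theta(n^{1/4})$. In contrast, $r_{\max}=p$ is of order $\sqrt n$, and $\rho/d_{\max}<1$.

## 6 Discussion

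The difficulty of detecting a piecewise-constant activation is determined, up to a universal constant, by the counts $M$ and $L$. Signals with many levels, mixed signs and irregular regions are no harder to detect than the three priors of Section 2. The term $\log L$ is at most $\log(1+\log_2n)$, so $M$ alone determines the rate whenever the rate is much larger than this.

We have not optimized the constants, and we do not determine the sharp leading constant. The detector is randomized, and its guarantee applies to signals chosen independently of its randomness. We leave open whether a deterministic test can attain the same rate in almost-linear time.

## A Proofs for Section 3

### A.1 Proof of Lemma 2

Each wavelet sums to zero, and both its ancestors and its cell vector are constant on its support. All other pairs of vectors have disjoint supports, so the vectors are orthonormal. A cell with $k$ blocks contributes $k$ vectors, so they span the range of $\Pi$.

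A depth-first traversal crosses each tree edge twice. Each edge therefore lies on the paths of at most two gaps, and at most two gaps have any given rank. Removing the gaps of rank at most $B$ leaves at most $2B+1$ runs of blocks, of total length at most $2\sum_{i>B}i^{-2}\le2/B$. A run of length $\lambda$ meets at most $\lambda B^2+2$ cells. Hence $D\le2B+2(2B+1)\le8B$.

Let $U$ consist of the wavelets on whose support $\Pi x$ is nonconstant. This set is rooted, and $\langle b,x\rangle=\langle b,\Pi x\rangle=0$ for every other wavelet $b$. The interval of each member of $U$ contains a gap across which $\Pi x$ changes.

A gap of rank $i$ lies in at most one interval of length $2^{-a}B^{-2}$ for each integer $a\ge0$, and only if $i^{-2}<2^{-a}B^{-2}$. It therefore lies in at most $g(i)$ intervals. If $\Pi x$ changes across this gap, then $\Pi x$ cuts an edge $e$ on its path, and $g(i)\le g(\operatorname{rank}e)$. Each edge is charged at most twice, so $|U|\le2\operatorname{cost}(x)$. ∎

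### A.2 Proof of Theorem 3

Write $y=x+\xi$ and $t=12\sqrt{Du}+8u$. The coefficients of $\xi$ are independent standard normals, and a standard normal $\zeta$ has $\mathbb Ee^{\zeta^2/4}=\sqrt2$. Induction from the leaves in (3), with $z=\xi$, gives
$$\mathbb Ee^{W_b/4}\le1+\sqrt2\,e^{-7/4}\cdot2^2\le2.\tag{7}$$

Let $Y_I$ be the contribution of cell $I$ to $F(\xi)-F(\xi')$. These variables are independent and symmetric. Each cell's contribution to $F(\xi')$ is nonnegative, so $\mathbb E\cosh(Y_I/4)=\mathbb Ee^{Y_I/4}\le2\sqrt2<3$. For $0\le a\le1$, the inequality $\cosh(az)-1\le a^2(\cosh z-1)$ then gives $\mathbb Ee^{aY_I/4}\le e^{2a^2}$. Taking $a=\min\{1,\sqrt{u/(2D)}\}$, we obtain
$$\mathbb P\{F(\xi)-F(\xi')>t\}\le e^{2Da^2-at/4}\le e^{-u}.\tag{8}$$
This proves the claim under $H_0$.

For the power, take $U$ from Lemma 2, and let $\mathcal I$ be the set of cells containing a member of $U$, so that $|\mathcal I|\le|U|$. Outside $\mathcal I$ we have $W_I(x+\xi)=W_I(\xi)$. For $I\in\mathcal I$, use the members of $U$ in $I$ as a candidate in the maximum. Dropping their squared noise coefficients gives
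$$F(x+\xi)-F(\xi)\ge\|\Pi x\|^2+2\langle\Pi x,\xi\rangle-7|U|-\sum_{I\in\mathcal I}W_I(\xi).$$
Each of the following fails with probability at most $e^{-u}$:

- $2\langle\Pi x,\xi\rangle\ge-2\sqrt{2u}\,\|\Pi x\|\ge-\|\Pi x\|^2/2-4u$, by the Gaussian tail bound.
- $\sum_{I\in\mathcal I}W_I(\xi)\le3|U|+4u$, by (7) and Markov's inequality.
- $F(\xi)-F(\xi')\ge-t$, by (8) and symmetry.

When all three hold, the statistic is at least $\|\Pi x\|^2/2-10|U|-8u-t$. By Lemma 2, this exceeds $t$ once $\|\Pi x\|^2>40\operatorname{cost}(x)+48\sqrt{8Bu}+48u$, which the hypothesis implies. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4

No feasible set separates the ends of a contracted edge. Hence feasible sets are unions of atoms, and $x$ is constant on each atom. If there is only one atom, the lemma is immediate.

*Counting blocks.* Both sides of every remaining tree edge are feasible. In particular, each leaf atom contains a terminal. There are thus at most $M(\rho)$ leaves, and at most $M(\rho)$ atoms of degree three or more. So at most $2M(\rho)$ atoms are marked. The unmarked atoms have degree two and form at most $2M(\rho)$ maximal paths.

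Fix such a path and let $P=a_1\cup\dots\cup a_p$. Any stretch $Q=a_i\cup\dots\cup a_j$ contains no terminal and is the intersection of two feasible sides. Therefore
$$\rho<f(Q)\le2\rho.\tag{9}$$
If $Q$ is a block, the weight from $Q$ to $P\setminus Q$ is at most $\omega_{i-1}+\omega_j\le\rho/2$, where $\omega_0=\omega_p=0$. The weight from $Q$ to $V\setminus P$ thus exceeds $\rho/2$. Since $f(P)\le2\rho$, the path has at most three blocks. Altogether, $K\le8M(\rho)$.

*One change per path.* Suppose that $x$ changes value at least twice along the path. Then some level set $S$ contains a stretch $Q=a_i\cup\dots\cup a_j$, with $1<i\le j<p$, and misses both $a_{i-1}$ and $a_{j+1}$. Let $Z$ be the side of the edge $a_{i-1}a_i$ that contains $a_i$. Let $Z'$ be the side of $a_ja_{j+1}$ that contains $a_j$. Then $Z\cap Z'=Q$.

The set $S\cup Z$ contains $a_i$ and misses $a_{i-1}$. The minimum cut property gives $f(S\cup Z)\ge f(Z)$, so $f(S\cap Z)\le f(S)$ by (4). Likewise, $(S\cap Z)\cup Z'$ contains $a_j$ and misses $a_{j+1}$. The same argument gives
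$$f(Q)=f(S\cap Z\cap Z')\le f(S\cap Z)\le f(S)\le\rho,$$
which contradicts (9).

*At most three nonconstant blocks.* Suppose that $x$ changes between $a_i$ and $a_{i+1}$ inside a block. This is its only change on the path, so it cuts every edge counted by $\omega_i$, and $\omega_i>\rho/4$. These edges have both ends in $P$, so different paths give disjoint sets of edges. Since $\operatorname{cut}(x)\le\rho$, there are at most three such blocks.

An edge cut by $\Pi x$ is either cut by $x$ or leaves one of these blocks. By (9), $\operatorname{cut}(\Pi x)\le\rho+3\cdot2\rho$. ∎

### B.2 Proof of Lemma 5

There are at most $2K$ segments of each size. If $K\ge\log_2n$, the total is at most $2K(K+1)$. Otherwise, a retained segment of size $2^j$ gives a feasible set of size between $2^j$ and $48K\cdot2^j$. At most $L(\rho)(1+\log_2(48K))\le7KL(\rho)$ values of $j$ can occur. This proves the bound on $|\mathcal S|$.

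Suppose that $\|\Pi x\|^2<\|x\|^2/2$. Then the blocks on which $x$ is nonconstant carry more than half of $\|x\|^2$. By Lemma 4 they split into at most six initial or final stretches on which $x$ is constant. One of these, $X_0$, with value $\alpha\ne0$, has $\alpha^2|X_0|\ge\|x\|^2/12$.

Choose $j$ with $2^j\le|X_0|<2^{j+1}$, and let $X\subseteq X_0$ be the segment of size $2^j$ at the same end of the block. Then
$$\langle x,\mathbf 1_X\rangle^2/|X|=\alpha^2|X|\ge\|x\|^2/24.$$
The level set $S=\{v:x_v=\alpha\}$ is feasible and contains $X$. Its size satisfies $|S|\le\|x\|^2/\alpha^2\le12|X_0|<24\cdot2^j$. By Lemma 4, its intersection with each block is a possibly empty initial or final stretch. Hence $S\subseteq V_j$, and $X$ is retained. ∎

### B.3 Proof of Lemma 6

Let $\lambda>0$ be the weight between the parts, and put $v=\rho k/(4\lambda)$. The claim is equivalent to $v\log(16k/B)\le4\Psi$. The boundaries of the parts sum to $2\lambda$, so at least half of the parts have boundary at most $4\lambda/k$. Thus $M(\rho/v)\ge k/2$. Note also that $B\ge32\Psi>32$.

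If $v<1$, then $k\le8M(\rho)$ and the term $s=1$ in (1) give
$$v\log(16k/B)\le\log(4M(\rho))\le\ell+2\log\big(1+\sqrt{\ell M(\rho)}\big)\le2\Psi.$$

If $v\ge1$, let $s=\min\{\lfloor v\rfloor,\lceil\Psi\rceil\}$. Then $s\le2\Psi\le k/2\le M(\rho/s)$, so $s$ is admissible. Since $\sqrt{\ell k/2}\ge4\Psi\sqrt{k/B}$, definition (1) gives
$$\Psi\ge s\log\Big(1+\frac{4\Psi}s\sqrt{k/B}\Big).$$
The right side is at least $s\log3$, so $s<\Psi$. Hence $s=\lfloor v\rfloor\ge v/2$, and the same inequality gives $\Psi\ge s\log(4\sqrt{k/B})\ge(v/4)\log(16k/B)$. ∎

### B.4 Proof of Lemma 8

If $K\le B$, every cost is zero, so assume $K>B$. For a partition $\mathcal P$ of the vertices of $H$, let $N(\mathcal P)$ be the sum of $N_e$ over the edges between parts. We first show that, with probability at least $9/10$,
$$N(\mathcal P)\ge\frac q6\,k\,g(k)\quad\text{for every $k$ and every partition $\mathcal P$ into $k$ parts.}\tag{10}$$

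Starting from the partition with one part, repeatedly split a part along a cut of weight less than $\tau$ in its induced subgraph. When there are $k$ parts, the weight between them is less than $\tau k$. By Lemma 6, the process stops with at most $B$ parts. For the analysis only, join these parts in a tree by fewer than $B$ auxiliary edges, each of weight $\tau$ and multiplicity $N_e=q$.

Every cut of the augmented graph either splits a part or crosses an auxiliary edge. It therefore has weight at least $\tau$ and expected multiplicity at least $q$. Regard each $N_e$ as a number of sure parallel edges plus one Bernoulli edge. By Lemma 7, with probability at least $9/10$, every cut has at least half its expected multiplicity.

On this event, take $\mathcal P$ with $k>B$ parts. Let $\lambda$ be its crossing weight in $H$, and let $a<k$ be the number of auxiliary edges that cross it. Summing over the parts gives $N(\mathcal P)+qa\ge(q\lambda/\tau+qa)/2$. By Lemma 6,
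$$N(\mathcal P)\ge\frac{qk}2\big(\log(16k/B)-1\big)\ge\frac q6\,k\,g(k),$$
where we used $g(k)\le1+3\log(k/B)$. For $k\le B$, (10) is trivial.

Now fix a rounding that satisfies (10), and consider one iteration, with tree $\mathcal T$. For $\theta\ge0$, let $\mathcal P_\theta$ be the partition into connected components of the edges with price at most $\theta$, and let $k$ be its number of parts. Exactly $k-1$ edges of $\mathcal T$ have price above $\theta$, and they have ranks $1,\dots,k-1$. Consequently,
$$\sum_{e\in\mathcal T:\ p_e>\theta}g(\operatorname{rank}e)\le k\,g(k)\le\frac6qN(\mathcal P_\theta)\le\frac6q\sum_{e:\ p_e>\theta}N_e.$$
Taking $\theta$ above all finite prices shows that edges with $N_e=0$ receive no load. Integrating over $\theta$, with sums restricted to edges with $N_e\ge1$, gives
$$\sum_{e\in\mathcal T}p_e\,g(\operatorname{rank}e)\le\frac6q\Phi,\qquad\text{where }\ \Phi=\sum_eN_ep_e=\sum_e\exp\Big(\frac{h_e}{\bar gN_e}\Big).$$

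In one iteration each exponent in $\Phi$ grows by at most $1$, and $e^z\le1+2z$ on $[0,1]$. Thus $\Phi$ grows by a factor of at most $1+12/(q\bar g)$. Initially $\Phi\le m$. The final loads therefore satisfy
$$\frac{h_e}J\le N_e\Big(\frac{\bar g\log m}J+\frac{12}q\Big)\le\frac{13N_e}q.$$

Given the rounding, the expected cost of the returned tree is the sum of $h_e/J$ over the edges cut by $\Pi x$. Averaging over the rounding and using Lemma 4, we obtain
$$\mathbb E\big[\operatorname{cost}(x)\,\mathbf 1\{(10)\text{ holds}\}\big]\le13\operatorname{cut}(\Pi x)/\tau\le1456\Psi.$$
By Markov's inequality, $\mathbb P\{\operatorname{cost}(x)>4000\Psi\}\le1/10+1456/4000<1/2$. ∎

### B.5 Proof of Theorem 10

The first claim follows from Theorem 9 and a union bound.

For the second, write $\Gamma_k=\ell_k+\eta_k+\log L(\rho_k)$, where $\ell_k=\log(1/\delta_k)$ and $\eta_k$ is the maximum in (1). If $\log L(\rho_k)\ge\Gamma_k/3$ for some $k$, then $\Gamma_k/21\le\Gamma(\rho_k,1/4)/7$, and Theorem 1 gives risk at least $1/4$. Otherwise every index satisfies $\ell_k\ge\Gamma_k/3$ or $\eta_k\ge\Gamma_k/3$. For one of these two conditions, the $\delta_k$ of the indices satisfying it sum to some $\Delta'\ge\Delta/2$. Keep only those indices.

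*Case $\ell_k\ge\Gamma_k/3$.* Let $\gamma$ be the smallest of the remaining values $\Gamma_k/3$. Then $\gamma\ge(\log4)/3$, and so $\Delta'\le\sum_{j\ge0}e^{-2^j\gamma}\le3e^{-\gamma}$. Applying (2) to a constant signal of squared norm $\gamma$ gives $R\ge e^{-\gamma}/3\ge\Delta/18$.

*Case $\eta_k\ge\Gamma_k/3$.* Let $x_k$ follow the random-sign prior from the proof of Theorem 1 for $(\rho_k,\delta_k)$. Write $M_k$ for the number of disjoint sets it chooses from and $\Lambda_k$ for its likelihood ratio. Then $\|x_k\|^2=\eta_k\le\sqrt{\ell_kM_k}$, and $\mathbb Ex_kx_k^\top$ is $\eta_k/M_k$ times an orthogonal projection.

For $j\le k$, let $Y=\langle x_j,x_k'\rangle$, where the two draws are independent. This variable is symmetric, and
$$\mathbb EY^2\le\frac{\eta_j\eta_k}{M_k}\le\frac{\ell_k\eta_j}{\eta_k}\le3\ell_k2^{j-k},\qquad \mathbb E\cosh Y=\mathbb E_0\Lambda_j\Lambda_k\le(\delta_j\delta_k)^{-1/4}.$$
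We have $\cosh(z/2)-1\le(|z|/2)\sinh(|z|/2)\le|z|\sqrt{(\cosh z)/8}$ and $\sqrt{\ell_k}\le\delta_k^{-3/8}$. By Cauchy–Schwarz,
$$\mathbb Ee^{Y/2}-1\le\sqrt{\mathbb EY^2\ \mathbb E\cosh Y\,/\,8}\le2^{-|j-k|/2}(\delta_j\delta_k)^{-1/2}.$$
Now draw $k$ with probability $\delta_k/\Delta'$ and use the signal $x_k/\sqrt2$. Its squared norm is at least $\Gamma_k/6$, so it belongs to the alternative. This prior has
$$\chi\le1+\frac1{\Delta'^2}\sum_{j,k}2^{-|j-k|/2}\sqrt{\delta_j\delta_k}\le1+\frac6{\Delta'},$$
by the inequality $\sqrt{\delta_j\delta_k}\le(\delta_j+\delta_k)/2$. Then (2) gives $R\ge1/(3+12/\Delta)\ge\min\{1,\Delta\}/15$. ∎

## C Proofs for Section 5

### C.1 Proof of Corollary 11

The function $\psi$ is increasing, is bounded by $\sqrt{\ell n}$, and satisfies $\psi(as)\le a\psi(s)$ for $a\ge1$.

Let $s$ be admissible. Give the values $1,\dots,s$ to $s$ disjoint nonempty sets with $f\le\rho/s$, and the value $0$ to all other vertices. This signal has cut at most $\rho$ and cuts at least $s-1$ edges of every spanning tree. A uniform spanning tree contains $e$ with probability $r_e$, so $s-1\le r_{\max}$. Since $M\le n$, the maximum in (1) is at most $\psi(1+r_{\max})$. Also $\log L\le\log(1+\log_2n)=O(\psi(1))$. This proves the upper bound.

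At least half of the vertices have degree at most $2\bar d$, so $M(2\bar d)\ge\lceil n/2\rceil$. Hence $s=\min\{\lfloor\rho/(2\bar d)\rfloor,\lceil n/2\rceil\}$ is admissible, and $\Gamma\ge\ell+\psi(s)/\sqrt2$. If the first term attains the minimum, then $\psi(\rho/\bar d)\le4\psi(s)$. Otherwise $\psi(\rho/\bar d)\le\sqrt{\ell n}$, which is at most $\ell$ when $\ell\ge n$ and at most $2\psi(n/2)\le2\psi(s)$ when $\ell<n$. ∎
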